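\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Ve}{Vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Cointegration in large matrix-valued time series]{Cointegration in large Gaussian matrix-valued time series: minimax rates, a polynomial-time estimator and a low-degree barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an integrated $p_1\times p_2$ time series $X_t$, observed over $T$ periods, whose cointegrating relations are spanned by the entries of an $r_1\times r_2$ matrix $\beta_1'X_t\beta_2$. The ranks are known and may grow with the dimensions. The process is Gaussian, with weak serial and cross-sectional dependence and nondegenerate trends; its short-run dynamics are otherwise unspecified. We show that: (i) if $r_i\le p_i/2$, the minimax rate for the cointegration space, in normalised Frobenius distance, is $\min\{1,(p_1/r_2+p_2/r_1)/T\}$; (ii) a semidefinite programme followed by alternating eigenvector steps attains this rate in polynomial time, once $T$ exceeds a constant multiple of $\min\{p_1p_2,\max(p_1,p_2)^2/(r_1r_2)\}$; (iii) if $r_i\le p_i/5$ and $D(T+D)=o(p_1p_2/(r_1r_2))$, no polynomial of degree $D$ separates a certain mixture of such processes from independent random walks. The thresholds in (ii) and (iii) agree, up to their dependence on $D$, when $p_1\asymp p_2$ or when the ranks are bounded. Result (iii) is evidence of computational hardness; it is not a lower bound against all algorithms.
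\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a matrix-valued $I(1)$ time series which becomes $I(0)$ when its rows and its columns are both suitably combined:
\begin{equation}\label{model}
\underset{r_1\times p_1}{\beta_1'}\ \underset{p_1\times p_2}{X_t}\ \underset{p_2\times r_2}{\beta_2}\ \text{ is } I(0),\qquad 1\le t\le T,
\end{equation}
where $1\le r_i\le p_i$ and $\beta_i'\beta_i=I_{r_i}$. We take it that there are no other cointegrating relations. The leading example is the Matrix Error Correction Model (MECM)
\begin{equation}\label{mecm}
\Delta X_t=\alpha_1\beta_1'X_{t-1}\beta_2\alpha_2'+\sum_{l=1}^{\ell}\Gamma_{1,l}\,\Delta X_{t-l}\,\Gamma_{2,l}'+E_t .
\end{equation}
We ask how long the sample must be for the column spaces of $\beta_1$ and $\beta_2$ to be estimable, and how accurately they can be estimated, when the number of series $p_1p_2$ may be far larger than $T$.

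\subsection*{Cointegration for matrices: a brief literature review}
Model \eqref{mecm} was introduced by Li and Xiao \cite{LX} and Hecq, Ricardo and Wilms \cite{HRW}. Lopetuso and Caporin \cite{LC} propose an alternative with separate row and column relations. These contributions keep the dimensions fixed. Diverging dimensions are allowed in the nonstationary factor models of Chen, Giannerini, Goracci and Trapani \cite{CGGT} and Li, Yan and Yao \cite{LYY}, where the target is the loading space of a small factor matrix. For vector-valued data, the unstructured high-dimensional theory of \cite{OW,ZRY,BG} works with more periods than series.

Our starting point is \cite{CGGT}. There, a fixed number of common trends is estimated first and then removed by an ``anti-projection'' onto the orthogonal complements of the row and column loadings. The authors point out that the theory of \eqref{mecm} covers fixed dimensions only, and they leave the extension of their method to a cointegrated system as an open problem. We take up that problem for systems of the form \eqref{model}. We know of no published minimax rates or computational guarantees for \eqref{model} with diverging dimensions and ranks.

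\subsection*{The structure of \eqref{model}}
The projections $P_i=\beta_i\beta_i'$ form a two-sided anti-projection, since $P_1X_tP_2$ is free of trends. However, there are now $p_1p_2-r_1r_2$ trends, possibly many more than $T$, and none of them dominates. The anti-projection therefore has to be found directly. The difficulty is spurious cointegration: when $p_1p_2>T$, some linear combinations of the data vanish at every date. Two numbers govern our results:
\begin{equation}\label{taunu}
\tau=\Big\lceil\max\Big\{\frac{p_1}{r_2},\frac{p_2}{r_1}\Big\}\Big\rceil,
\qquad
\nu=\min\Big\{p_1p_2,\ \frac{\max(p_1,p_2)^2}{r_1r_2}\Big\}.
\end{equation}
The first is, up to a constant, the number of entries of $(\beta_1,\beta_2)$ per cointegrating relation. If $p_1\asymp p_2$, or if the ranks are bounded, the second is of the order of the number of \emph{series} per relation. We always have $1\le\tau\le\lceil\nu\rceil$.

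\subsection*{The estimation methodology}
We look for the pair of projections which leaves the least variation at the lowest frequencies. This is a nonconvex problem, and we solve it in three steps. We first minimise over a convex set which contains all two-sided projections, using of the order of $\nu$ frequencies. We then round the solution to a pair of projections. Finally, we retain only of the order of $\tau$ frequencies and update the row and column projections in turn. Discarding frequencies in the last step is what delivers the optimal rate.

We make three contributions, for known ranks and under the Gaussian and dependence conditions of Section \ref{sec:ass}. First, the global minimiser has error $O_P(\tau/T)$, and this is minimax optimal if $r_i\le p_i/2$. The upper bound survives the addition of independent common factors, provided that they are not too many and leave the equilibrium errors $I(0)$ with bounded average variance. Second, the three-step algorithm attains the same rate in polynomial time when $T\gtrsim\nu$. Third, if $r_i\le p_i/5$, polynomials of bounded degree cannot even detect cointegration, uniformly over our class, when $T\ll p_1p_2/(r_1r_2)$. For $p_1=p_2=p$ and $r_1=r_2=k\le p/5$, the picture is as follows.

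\begin{center}
\begin{tabular}{ll}
\toprule
$T\ll p/k$ & no estimator is uniformly consistent\\
$p/k\ll T\ll (p/k)^2$ & rate $p/(kT)$ is attainable, but bounded-degree statistics fail\\
$T\gg (p/k)^2$ & rate $p/(kT)$ is attainable in polynomial time\\
\bottomrule
\end{tabular}
\end{center}

Without the matrix structure, $T\gg p^2$ periods are necessary. Thus, with a single relation, the structure lowers the required sample size from $p^2$ to $p$, yet the low-degree threshold stays at $p^2$. At the other extreme, if $p_1\asymp p_2$ and one rank is proportional to the dimension, then $\nu\asymp\tau$ and the gap disappears. The anti-projections of \cite{CGGT} are of this large-rank kind.

The ingredients have several sources. Low-frequency transforms are used for cointegration in \cite{Bi,MW}. Our convex set intersects the convex hull of the projections of given rank, used for sparse principal components in \cite{VCLR}, with the realignment constraint from quantum information \cite{CW}. The underlying rearrangement is that of \cite{VP}, and it is applied to sample covariances in \cite{TH}. We use the low-degree method as presented in \cite{KWB}. The closest calculations are those for negatively spiked covariance matrices in \cite{BKW}, and similar gaps are known for tensor decompositions \cite{ZX}. The main new steps are a curvature bound without logarithmic losses (Lemma \ref{curv}), a contraction property of the alternating updates (Lemma \ref{descent}), and a low-degree calculation which keeps the correct dependence on growing ranks.

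Section \ref{sec:ass} sets out the assumptions. Section \ref{sec:est} gives first the negative results, and then the estimators and their rates. Section \ref{sec:con} discusses what remains open. Lemmas and proofs are in the appendices.

NOTATION. We write $N=p_1p_2$, $p=\max(p_1,p_2)$, $r=r_1r_2$, $x_t=\Ve X_t$ and $\Pi=P_2\otimes P_1$. Projections are orthogonal, and $P^\perp=I-P$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$; further, $\langle A,B\rangle=\tr(A'B)$, and $\preceq$ is the positive semidefinite order. The $L_q$-norm of a random variable is $|\cdot|_q$. The positive constants $c,C$ may change from line to line, and depend only on the constant $\kappa$ in Assumption \ref{as2}. ``With high probability'' means with probability at least $1-Ce^{-\sqrt p}$.

\section{Model and assumptions}\label{sec:ass}

We formalise \eqref{model} through a triangular representation in the manner of \cite{Ph}.

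\begin{assumption}\label{as1}
For $2\le t\le T$, it holds that $\Delta x_t=v_t+z_t-z_{t-1}$. Here $z_1,\dots,z_T$ lie in the range of $\Pi$, $v_2,\dots,v_T$ lie in the range of $\Pi^\perp$, and all these vectors are jointly Gaussian with mean zero.
\end{assumption}

The $z_t$ are the equilibrium errors, and the $v_t$ are the increments of the trends. The initial value $X_1$ is unrestricted.

\begin{assumption}\label{as2}
For a constant $\kappa\ge4$ and all nonrandom $a_t\in\mathbb R^N$, it holds that:
\textit{(i)} $\Var(\sum_ta_t'z_t)\le\kappa\sum_t\|a_t\|^2$;
\textit{(ii)} $\kappa^{-1}\sum_t\|\Pi^\perp a_t\|^2\le\Var(\sum_ta_t'v_t)\le\kappa\sum_t\|\Pi^\perp a_t\|^2$.
\end{assumption}

For stationary sequences, these inequalities follow from bounds on the eigenvalues of the spectral densities. Stationarity is not required, however. The dependence between $z_t$ and $v_s$ is unrestricted, and no covariance matrix needs to be a Kronecker product. The upper bounds exclude pervasive factors, which we add in Section \ref{sec:fac}. The lower bound says that every direction outside the range of $\Pi$ is integrated. In particular, our model does not nest that of \cite{CGGT}, which has a fixed number of trends.

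To see that \eqref{mecm} is covered, set $z_t=\Pi x_t$, $v_t=\Pi^\perp\Delta x_t$ and $w_t=z_t+v_t$. Then $w_t$ is a vector autoregression with innovations $\Ve E_t$ and lag polynomial
\[
A(s)=\Big(I-\sum_l(\Gamma_{2,l}\otimes\Gamma_{1,l})s^l\Big)(I-\Pi s)-(\alpha_2\beta_2'\otimes\alpha_1\beta_1')s .
\]
Suppose that $\|A(s)\|$ and $\|A(s)^{-1}\|$ are bounded for $|s|\le1$; this is the usual $I(1)$ condition, made uniform in the dimension. Suppose also that the $\Ve E_t$ are i.i.d.\ centred Gaussian, with covariance eigenvalues bounded away from zero and infinity. Then the stationary solution $w_t$ has spectral density bounded above and below, and both assumptions hold.

A \emph{candidate} is a pair $Q=(Q_1,Q_2)$ of projections on $\mathbb R^{p_1}$ and $\mathbb R^{p_2}$, of ranks $r_1$ and $r_2$. An estimator is a candidate computed from the data. We measure its error by the subspace distance used in \cite{CGGT}, applied to the cointegration space:
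\[
\D(Q)=\Big(1-\frac{\tr\{(Q_2\otimes Q_1)\Pi\}}{r}\Big)^{1/2}=\frac{\|Q_2\otimes Q_1-\Pi\|_F}{\sqrt{2r}} .
\]
Let $\delta_i=1-\tr(P_iQ_i)/r_i$ and $\delta=\delta(Q)=\delta_1+\delta_2$. Then $\D^2=\delta_1+\delta_2-\delta_1\delta_2$, whence
\begin{equation}\label{dd}
\delta/2\le\max(\delta_1,\delta_2)\le\D^2\le\delta .
\end{equation}
Thus $\D$ controls the errors in both the row and the column space.

\section{Estimation}\label{sec:est}

\subsection{Preliminary theory: two negative results}

The first result limits the accuracy of any estimator. It holds already for the simplest MECM.

\begin{theorem}\label{lower}
Let $r_1\le p_1/2$. For every estimator $\hat P$ there is a process \eqref{mecm}, with $\ell=0$, $X_1=0$ and i.i.d.\ standard normal errors, which satisfies Assumptions \ref{as1}--\ref{as2} and for which
\[
\D(\hat P)\ge c\min\Big\{1,\frac{p_1}{r_2T}\Big\}
\]
with probability at least $1/2$. The constant $c$ is absolute, and the indices $1$ and $2$ may be interchanged. In particular, if $r_i\le p_i/2$ for $i=1,2$, the bound $c\min\{1,\tau/T\}$ holds.
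\end{theorem}

A vector of $N$ series is the special case $p_2=r_2=1$. Hence, if the cointegration space is an unrestricted subspace of dimension at most $N/2$, uniform consistency requires $T/N\to\infty$.

The second result concerns computation. Let $\QQ$ be the law under which $X_1=0$ and the entries of $X_t$ are independent standard Gaussian random walks, so that there is no cointegration.

\begin{theorem}\label{lowdeg}
Let $r_i\le p_i/5$ for $i=1,2$.

\textit{(i)} There is a mixture $\PP$ of processes, each satisfying Assumptions \ref{as1}--\ref{as2} with $\kappa=4$ and $X_1=0$, with the following property. If $\chi=D(T+D)\,r/N\le1/100$, then every polynomial $f$ of degree at most $D$ in the data satisfies
\begin{equation}\label{ld}
|\E_{\PP}f-\E_{\QQ}f|\le10\sqrt{\chi\,\Var_{\QQ}(f)} .
\end{equation}

\textit{(ii)} The same holds, with $\chi=D(T+D)\,r^2/N$, if $\PP$ is the law of $\Delta X_t=-P_1X_{t-1}P_2+E_t$, where $X_1=0$, the errors are i.i.d.\ standard normal, and $P_1,P_2$ are independent uniformly distributed projections of ranks $r_1,r_2$.
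\end{theorem}

When $\chi\to0$, cointegration shifts the mean of every statistic of degree $D$ by a vanishing fraction of its null standard deviation. By part \textit{(ii)}, for bounded ranks this happens in a first-order MECM with known error covariance.

Failure of polynomials of polylogarithmic degree is commonly read as evidence that no polynomial-time test exists \cite{KWB}. This reading is a conjecture, and it is known to fail in some problems \cite{JV}. None of our theorems relies on it.

\subsection{Estimation theory based on low-frequency anti-projections}

\subsubsection{The least squares estimator}
For $1\le j<T$, define the sine transforms
\[
Y_j=\sqrt{\frac2T}\sum_{t=1}^{T-1}\sin\Big(\frac{\pi jt}{T}\Big)\Delta X_{t+1},\qquad y_j=\Ve Y_j .
\]
For $m<T$ and a symmetric $N\times N$ matrix $W$, let
\[
J_m(W)=\frac1{mr}\sum_{j=1}^my_j'Wy_j,\qquad J_m(S,V)=J_m(V\otimes S).
\]
For a candidate, $J_m(Q)=J_m(Q_1,Q_2)=(mr)^{-1}\sum_{j\le m}\|Q_1Y_jQ_2\|_F^2$ is the low-frequency variation left after anti-projecting. Let $\hat P$ minimise $J_m$ over all candidates.

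\begin{theorem}\label{ls}
Let Assumptions \ref{as1}--\ref{as2} hold. There is an integer $L$, depending only on $\kappa$, such that the following statements are true for $L\tau\le m<T$.

\textit{(i)} With high probability, $\D(\hat P)\le Cm/T$.

\textit{(ii)} Suppose also that $m\le T/L$. With high probability, every candidate with $\D(Q)\le c$ has $J_m(Q)<1/2$. If the data are instead drawn from $\QQ$, then with high probability every candidate has $J_m(Q)\ge1/2$.
\end{theorem}

The choice $m=L\tau$ gives the rate $\tau/T$; if $T\le L\tau$, this bound is trivial because $\D\le1$. Together with Theorem \ref{lower}, this identifies the minimax rate as $\min\{1,\tau/T\}$ when $r_i\le p_i/2$ and $p\to\infty$. No correction for endogeneity or serial dependence is needed to attain it.

Part \textit{(ii)} links Theorem \ref{lowdeg} to estimation. When $T/\tau\to\infty$, any uniformly consistent estimator yields a consistent test of $\QQ$ against $\PP$, at the cost of one evaluation of $J_m$. So the two laws can be told apart throughout the range $\tau\ll T\ll N/r$. Moreover, if this cannot be done in polynomial time, then neither can uniformly consistent estimation.

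\subsubsection{A three-step estimator}
Let $\R$ be the linear map from $N\times N$ matrices to $p_1^2\times p_2^2$ matrices defined by $\R(V\otimes S)=\Ve(S)\Ve(V)'$. It only rearranges entries. For a candidate, $\R(Q_2\otimes Q_1)$ has rank one and nuclear norm $\sqrt r$. Hence $Q_2\otimes Q_1$ belongs to the convex set
\[
\W=\{W:\ 0\preceq W\preceq I_N,\ \ \tr W=r,\ \ \|\R(W)\|_*\le\sqrt r\}.
\]
Given two bandwidths $M$ and $m$, the algorithm is as follows.
\begin{enumerate}
\item Find $\widetilde W\in\W$ with $J_M(\widetilde W)\le\min_{\W}J_M+\sqrt{\nu/M}$.
\item Let $\widetilde P_1$ maximise $\langle\widetilde W,I\otimes Q_1\rangle$ and $\widetilde P_2$ maximise $\langle\widetilde W,Q_2\otimes I\rangle$, over projections of ranks $r_1$ and $r_2$. We call $\widetilde P$ the \emph{rounding} of $\widetilde W$.
\item Starting from $\widetilde P$, minimise $J_m(Q_1,Q_2)$ alternately over $Q_1$ and over $Q_2$. Denote the result of $k$ such updates by $\widetilde P^{(k)}$.
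\end{enumerate}
Step 1 is a semidefinite programme of size polynomial in $N$. Its feasible set is bounded and, apart from the trivial case $r=N$, it has the strictly feasible point $(r/N)I$. Step 2 takes the leading eigenvectors of the two partial traces of $\widetilde W$. In Step 3, the new $Q_1$ projects onto the eigenvectors of the $r_1$ smallest eigenvalues of $\sum_{j\le m}Y_jQ_2Y_j'$, and similarly for $Q_2$. The running time is therefore polynomial in $N$, $T$ and $k$.

\begin{theorem}\label{poly}
Let Assumptions \ref{as1}--\ref{as2} hold.

\textit{(i)} If $\nu\le M<T$, then with high probability
\[
\D^2(\widetilde P)\le C\big(\sqrt{\nu/M}+M^2/T^2\big).
\]

\textit{(ii)} There is an integer $L$, depending only on $\kappa$, such that, if $L\nu\le M\le T/L$ and $L\tau\le m\le T/L$, then with high probability
\[
\D(\widetilde P^{(k)})\le Cm/T\qquad\text{for all }k\ge L\log T .
\]
In particular, if $T\ge2L^2\nu$, the choices $M=L\lceil\nu\rceil$ and $m=L\tau$ give an error of at most $C\tau/T$.
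\end{theorem}

The larger quantity $\nu$ enters only the requirement on $T$, and not the final rate. If no bound on $\kappa$ is available, $L$ can be replaced by a slowly diverging sequence, at the cost of that factor in the rate.

The threshold $\nu$ cannot be improved for Step 1, whatever the ratio $p_1/p_2$. To see this, let $r_i\le p_i/5$ and $T\le\nu/16$. Let $F$ project onto the span of the $\Delta x_t$, and put $W_0=rF^\perp/\tr F^\perp$. Since $\tr F^\perp\ge N/2$ and $\R(F)$ has rank at most $(N/p)^2$,
\[
\|\R(W_0)\|_*\le\frac{2r}{N}\Big(\sqrt N+\frac Np\sqrt T\Big)\le\sqrt r\Big(\frac25+\frac12\Big).
\]
Thus $W_0\in\W$ and $J_M(W_0)=0$, although $\langle W_0,\Pi\rangle/r\le2r/N$. The programme has a spurious exact solution.

\subsection{Multifactor error structure}\label{sec:fac}

We now allow for strong cross-sectional dependence. Suppose that we observe
\[
X_t^*=X_t+\sum_{k=1}^qf_{k,t}\Lambda_k ,
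\]
where the $\Lambda_k$ are unknown nonrandom $p_1\times p_2$ matrices. Write $b_t=\sum_kf_{k,t}P_1\Lambda_kP_2$ for the contribution of the factors to the equilibrium errors.

\begin{theorem}\label{fac}
Let $X_t$ satisfy Assumptions \ref{as1}--\ref{as2}, and let $\{f_{k,t}\}$ be independent of $\{\Delta X_t\}$. Assume that $\E\|\sum_tc_tb_t\|_F^2\le\kappa r\sum_tc_t^2$ for all real $c_1,\dots,c_T$ which sum to zero. Compute $\hat P$ and $\widetilde P$ from $X_t^*$, and let $L$ be as in Theorem \ref{ls}. Then, as $p\to\infty$:

\textit{(i)} $\D(\hat P)=O_P(m/T)$ if $2\max(q,L\tau)\le m<T$;

\textit{(ii)} $\D^2(\widetilde P)=O_P(\sqrt{\nu/M}+M^2/T^2)$ if $2\max(q,\nu)\le M<T$.
\end{theorem}

The factors need not be Gaussian or stationary, and they are never estimated. Their loadings are unrestricted outside the cointegration space. For example, the trend component $R_1F_{1,t}C_1'$ of \cite{CGGT}, with or without drift, may be added if $P_1R_1=0$ or $P_2C_1=0$. Their stationary component $R_0F_{0,t}C_0'$ may be added if $F_{0,t}$ has bounded spectral density and $\|P_1R_0\|_F\|P_2C_0\|_F=O(\sqrt r)$. We make no claim about Step 3 in the presence of factors.

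\section{Conclusions}\label{sec:con}

Under Assumptions \ref{as1}--\ref{as2}, a two-sided anti-projection can be learned without estimating the trends, even if they greatly outnumber the periods. For $r_i\le p_i/2$, the best attainable error is of order $\min\{1,\tau/T\}$. For comparable dimensions and $r_i\le p_i/5$, both our algorithm and the low-degree bound place the computational threshold at the number of series per cointegrating relation. This exceeds $\tau$ by a factor of order $p/\max(r_1,r_2)$.

Several questions remain. If the dimensions are very unequal and the ranks diverge, there is a gap between the threshold $N/r$ of Theorem \ref{lowdeg} and the threshold $\nu$ of Theorem \ref{poly}. The processes in Theorem \ref{lowdeg}\textit{(i)} have moving average increments; within the first-order MECM we prove only the weaker bound in part \textit{(ii)}. We have taken the ranks as known, and we have not derived limiting distributions. Finally, our concentration arguments use Gaussianity, and heavy tails would require different ones.

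\appendix
\section{Technical lemmas}

We use three standard facts; see \cite{Ver}. First, if $g$ is centred Gaussian with $\Cov(g)\preceq\kappa I$ and $A$ is symmetric, the Hanson--Wright inequality gives
\begin{equation}\label{hw}
|g'Ag-\E g'Ag|\le C(\|A\|_F\sqrt u+\|A\|u)\quad\text{with probability at least }1-2e^{-u}.
\end{equation}
Second, an $s\times t$ standard Gaussian matrix $\Gamma$ satisfies
\begin{equation}\label{gn}
\E\|\Gamma\|\le\sqrt s+\sqrt t,\qquad \big|\,\|\Gamma\|\,\big|_{2n}\le C(\sqrt s+\sqrt t+\sqrt n).
\end{equation}
Third, any subset of the unit ball of a $d$-dimensional normed space contains an $\eta$-net with at most $(1+2/\eta)^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere.

We also note, from $r_1\le p_1\le\tau r_2$ and $r_2\le p_2\le\tau r_1$, that
\begin{equation}\label{sizes}
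\tau\min(r_1,r_2)\ge\max(\tau,r_1,r_2)\ge\sqrt p,\qquad \nu r\ge p .
\end{equation}
Write $Z_j=P_1Y_jP_2$, $G_j=Y_j-Z_j$ and $g_j=\Ve G_j$, and let $g$ stack $g_1,\dots,g_m$. We drop the index from $J_m$, define $J^G$ as $J$ with $G_j$ in place of $Y_j$, and set
\[
\zeta^2=J(\Pi),\qquad\eps=\sqrt{\tau/m}.
\]

\begin{lemma}\label{trans}
Under Assumptions \ref{as1}--\ref{as2},
\begin{equation}\label{cov}
\kappa^{-1}I_m\otimes\Pi^\perp\preceq\Cov(g)\preceq\kappa I_m\otimes\Pi^\perp ,
\end{equation}
and $\zeta\le Cm/T$ with probability at least $1-e^{-mr}$. Moreover,
\begin{equation}\label{tri}
|J(W)^{1/2}-J^G(W)^{1/2}|\le\zeta\qquad\text{whenever }0\preceq W\preceq I .
\end{equation}
\end{lemma}

\begin{proof}
The $g_j$ are the sine transforms of the $v_t$. The sine weights are orthonormal, which gives \eqref{cov}. Summation by parts yields
\begin{equation}\label{parts}
\Ve Z_j=-2\sin\Big(\frac{\pi j}{2T}\Big)\sqrt{\frac2T}\sum_{t=1}^T\cos\Big(\frac{\pi j(t-1/2)}T\Big)z_t .
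\end{equation}
The cosine weights are orthonormal, and each set of them sums to zero. Hence $(\Ve Z_j)_{j\le m}$ is Gaussian, lies in a space of dimension $mr$, and has covariance at most $\kappa(\pi m/T)^2I$. The bound on $\zeta$ follows, since a $\chi^2_{mr}$ variable exceeds $5mr$ with probability at most $e^{-mr}$. Finally, \eqref{tri} is the triangle inequality, together with $\|W^{1/2}\Ve Z_j\|\le\|Z_j\|_F$.
\end{proof}

\begin{lemma}\label{unif}
Let $g$ be centred Gaussian with $\Cov(g)\preceq\kappa I$, and let $m\ge\tau$. Write $s=\tr S/r_1$ and $v=\tr V/r_2$. With high probability:

\textit{(i)} $|J^G(Q)-\E J^G(Q)|\le C\eps$ for all candidates $Q$;

\textit{(ii)} $J^G(S,V)\le C\{sv+\eps^2(s+v)\}$ for all $0\preceq S\preceq I$ and $0\preceq V\preceq I$;

\textit{(iii)} $|J^G(S,P_2)-\E J^G(S,P_2)|\le C\eps s$ and $|J^G(P_1,V)-\E J^G(P_1,V)|\le C\eps v$ for all $S,V\succeq0$.
\end{lemma}

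\begin{proof}
Let $\xi(S,V)=r\{J^G(S,V)-\E J^G(S,V)\}$, which is bilinear. Let $\mathcal S_{d,k}$ be the set of symmetric $d\times d$ matrices with rank at most $k$ and norm at most one. Taking $1/24$-nets, in operator norm, for the $d\times k$ matrix of eigenvectors and for the diagonal matrix of eigenvalues, we obtain a $1/8$-net of $\mathcal S_{d,k}$ with at most $49^{2dk}\le e^{8dk}$ points. An element differs from its approximant by $1/8$ times a sum of two elements of $\mathcal S_{d,k}$. Therefore the supremum of $|\xi|$ over $\mathcal S_{p_1,k}\times\mathcal S_{p_2,l}$ is at most twice its maximum over the product of the nets.

Put $h=kp_1+lp_2$, and apply \eqref{hw} with $A=m^{-1}I_m\otimes V\otimes S$ and $u=9h$. A union bound over the nets and over $k,l\ge1$ shows that, with probability at least $1-Ce^{-p}$,
\[
|\xi(S,V)|\le C\big(\sqrt{klh/m}+h/m\big)\quad\text{on }\mathcal S_{p_1,k}\times\mathcal S_{p_2,l},\text{ for all }k,l.
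\]
For $(k,l)=(r_1,r_2)$ we have $h\le2\tau r$, which gives \textit{(i)}. For projections $S,V$ of ranks $k,l$, it follows that $rJ^G(S,V)\le C\{kl+(kp_1+lp_2)/m\}$; this is trivially true if $kl=0$. A general $S$ in \textit{(ii)} equals $\int_0^1S_\lambda\,d\lambda$, where $S_\lambda$ projects onto the eigenvectors with eigenvalue above $\lambda$, and likewise for $V$. Integrating, and using $p_1\le\tau r_2$ and $p_2\le\tau r_1$, gives \textit{(ii)}.

For \textit{(iii)}, apply \eqref{hw} with $A=m^{-1}I_m\otimes P_2\otimes aa'$ and $u=4\tau r_2$, where $a$ runs over a $1/4$-net of the sphere with at most $9^{p_1}\le e^{3\tau r_2}$ points. This yields $\sup_{\|a\|=1}|\xi(aa',P_2)|\le Cr_2\eps$, outside an event of probability at most $2e^{-\tau r_2}\le2e^{-\sqrt p}$. The spectral decomposition of $S$ gives the first inequality. The second is symmetric.
\end{proof}

The next lemma is used twice: for the curvature of $J$, and for the convex relaxation.

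\begin{lemma}\label{kron}
Let $a,b,h,m$ be positive integers with $a\le hb$, $b\le ha$ and $h\le m$, and put $n=\max(a,b,h)$. Let $U_1,\dots,U_m$ have a common size of at most $a\times ha$, and $V_1,\dots,V_m$ a common size of at most $hb\times b$. Suppose that all these matrices are jointly centred Gaussian, and that the stacked entries of each of the two families have covariance at most $\kappa I$. Then, with probability at least $1-e^{-2n}$,
\[
\Big\|\sum_{j=1}^m\{U_j\otimes V_j-\E(U_j\otimes V_j)\}\Big\|\le C\sqrt{mhab}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to bound the $L_{2n}$-norm of the left-hand side by $C\sqrt{mhab}$. Padding with zeros, we may assume that the sizes are maximal.

\emph{Reduction to independent entries.} Write $\sum_jU_j\otimes V_j=B(w,w)$, where $w$ collects all entries and $B$ is bilinear, taking the $U_j$ from its first argument and the $V_j$ from its second. Let $\tilde w$ be an independent copy of $w$. Then $w_\pm=(w\pm\tilde w)/\sqrt2$ are also independent copies of $w$, and
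\[
B(w,w)-B(\tilde w,\tilde w)=B(w_+,w_-)+B(w_-,w_+).
\]
By Jensen's inequality, we may thus take the two families to be independent, at the cost of a factor $2$. Adding independent centred Gaussian matrices raises each covariance to $\kappa I$, and by Jensen's inequality again it does not decrease the norm. It remains to bound $K=\sum_jU_j\otimes V_j$ when all entries are independent standard normal.

By transposing and exchanging the factors, assume that $a\ge b$. Cut $U_j$ into $h$ square blocks $U_{jl}$. Up to a permutation of columns,
\[
K=\sum_iU_i\otimes A_i,\qquad i=(j,l),\quad A_{jl}=e_l'\otimes V_j,
\]
where $e_1,\dots,e_h$ is the standard basis of $\mathbb R^h$. Each $A_i$ is $hb\times hb$. Note that $n\le hb\le mb$ and $(abh)^{1/(2n)}\le C$.

\emph{Case $n=a$.} We use the inequality of Haagerup and Thorbj{\o}rnsen \cite{HT}, in the form of \cite[Theorem 4.4]{Pi}. If the $U_i$ are independent square matrices with i.i.d.\ standard complex Gaussian entries, and the $A_i$ are fixed square matrices, then
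\[
\E\tr\Big|\sum_iU_i\otimes A_i\Big|^{2n}\le\E\tr|U_1|^{2n}\,\max\Big\{\tr\Big(\sum_iA_i^*A_i\Big)^n,\ \tr\Big(\sum_iA_iA_i^*\Big)^n\Big\},
\]
where $|A|=(A^*A)^{1/2}$. Adding independent imaginary parts to our $U_i$ does not decrease the left-hand side, so we may apply this conditionally on the $V_j$. We have
\[
\sum_iA_iA_i'=h\sum_jV_jV_j',\qquad\sum_iA_i'A_i=I_h\otimes\sum_jV_j'V_j .
\]
By \eqref{gn} for matrices of sizes $hb\times mb$ and $mhb\times b$, the square roots of both operator norms have $L_{2n}$-norm at most $C\sqrt{mhb}$. Also $|\,\|U_1\|\,|_{2n}\le C\sqrt a$. Bounding traces by dimension times norm gives $|\,\|K\|\,|_{2n}\le C\sqrt{mhab}$.

\emph{Case $n=h$.} We use positivity of moments, as in \cite[Section 16]{Pi12}. Expanding,
\[
\E\tr(KK')^n=\sum_{i_1,\dots,i_{2n}}\E\tr(U_{i_1}U_{i_2}'\cdots U_{i_{2n}}')\ \E\tr(A_{i_1}A_{i_2}'\cdots A_{i_{2n}}').
\]
The second factor is a sum of moments of independent standard normals, so it is nonnegative. By Wick's formula, the first factor is a sum over those pairings of the $2n$ positions which match equal indices. A pairing glues the $2n$ edges of a cycle into a connected graph with $n$ edges, and contributes $a$ raised to the number of its vertices. This is at most $a^{n+1}$. Hence the first factor is at most $a^{n+1}\E(\gamma_{i_1}\cdots\gamma_{i_{2n}})$, where $\gamma=(\gamma_{jl})$ is an independent $m\times h$ standard Gaussian matrix. It follows that
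\[
\E\|K\|^{2n}\le a^{n+1}hb\,\E\|K_0\|^{2n},\qquad K_0=\sum_i\gamma_iA_i=(V_1,\dots,V_m)(\gamma\otimes I_b).
\]
Given $\gamma$, the matrix $K_0$ has the law of $\Gamma\{(\gamma'\gamma)^{1/2}\otimes I_b\}$, with $\Gamma$ standard Gaussian of size $hb\times hb$. Since $n=h\le m$, \eqref{gn} gives $|\,\|K_0\|\,|_{2n}\le C\sqrt{hb}\sqrt m$. The claim follows.
\end{proof}

\begin{lemma}\label{curv}
Let $g$ be centred Gaussian and satisfy \eqref{cov}. There is $L_0$, depending only on $\kappa$, such that, if $m\ge L_0\tau$, then with high probability
\[
c\,\delta(Q)\le J^G(Q)\le C\delta(Q)\qquad\text{for all candidates }Q .
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{unif}, and on that of Lemma \ref{kron} with $U_j=\beta_1'G_j$, $V_j=G_j\beta_2$ and $(a,b,h)=(r_1,r_2,\tau)$. The latter has high probability by \eqref{sizes}.

By the polar decomposition, the range of $Q_i$ has an orthonormal basis $\gamma_i$ such that $C_i=\beta_i'\gamma_i$ satisfies $0\preceq C_i\preceq I$. Put $A_i=P_i^\perp\gamma_i$ and $B_i=\gamma_i-\beta_i$. Then $\|A_i\|_F^2=r_i\delta_i$ and $B_i'B_i=2(I-C_i)$. Hence $B_iB_i'/2$ lies between $0$ and $I$, and its trace is at most $\tr(I-C_i^2)=r_i\delta_i$. Since $\beta_1'G_j\beta_2=0$,
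\begin{equation}\label{expand}
\gamma_1'G_j\gamma_2=(A_1'G_j\beta_2+\beta_1'G_jA_2)+B_1'G_jB_2 .
\end{equation}
By Lemma \ref{unif}\textit{(ii)}, the last term satisfies
\begin{equation}\label{quad}
\frac1{mr}\sum_j\|B_1'G_jB_2\|_F^2\le C\delta(\delta+\eps^2).
\end{equation}
For the term in brackets, define
\begin{align*}
\Psi&=\frac1{mr}\sum_j\|A_1'G_j\beta_2+\beta_1'G_jA_2\|_F^2\\
&=J^G(A_1A_1',P_2)+J^G(P_1,A_2A_2')+\frac2{mr}\Ve(A_1)'\Big(\sum_jU_j\otimes V_j\Big)\Ve(A_2').
\end{align*}
The vectorised bracket is $F'g_j$, with $F=\beta_2\otimes A_1+A_2\otimes\beta_1$. We have $\Pi F=0$ and $\|F\|_F^2=r\delta$, so \eqref{cov} gives $\delta/\kappa\le\E\Psi\le\kappa\delta$. By Lemma \ref{unif}\textit{(iii)}, the first two terms of $\Psi$ differ from their means by at most $C\eps\delta$. By Lemma \ref{kron}, the third differs from its mean by at most
\[
\frac C{mr}\sqrt{m\tau r}\sqrt{r\delta_1\delta_2}\le C\eps\delta .
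\]
For small $\eps$, therefore, $\delta/(2\kappa)\le\Psi\le2\kappa\delta$. With \eqref{expand} and \eqref{quad}, this proves the claim for $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\kappa$.

For $\delta>\delta_0$, \eqref{cov} and \eqref{dd} give $\delta/(2\kappa)\le\E J^G(Q)\le\kappa\delta$. The claim then follows from Lemma \ref{unif}\textit{(i)}, once $C\eps\le\delta_0/(4\kappa)$.
\end{proof}

\begin{lemma}\label{relax}
Let $g$ be centred Gaussian and satisfy \eqref{cov}, and let $m\ge\nu$. With high probability, every $W\in\W$ and its rounding $Q$ satisfy
\[
\delta(Q)\le C\{J^G(W)+\sqrt{\nu/m}\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=m^{-1}\sum_j(g_jg_j'-\E g_jg_j')$. Suppose first that $\nu=p^2/r$. Since $\R(g_jg_j')=G_j\otimes G_j$, Lemma \ref{kron} with $U_j=V_j=G_j$ and $(a,b,h)=(p,p,1)$ gives $\|\R(\mathcal E)\|\le Cp/\sqrt m$. As $\R$ preserves inner products,
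\[
|\langle\mathcal E,W\rangle|\le\|\R(\mathcal E)\|\,\|\R(W)\|_*\le Cr\sqrt{\nu/m}\qquad\text{on }\W .
\]
If instead $\nu=N$, apply \eqref{hw} with $u=4N$ on a $1/4$-net of the sphere in $\mathbb R^N$. This gives $\|\mathcal E\|\le C\sqrt{N/m}$, and the same bound follows from $\|W\|_*=r$. In both cases, by \eqref{cov},
\[
\omega:=\langle W,\Pi^\perp\rangle/r\le\kappa\,\E J^G(W)\le C\{J^G(W)+\sqrt{\nu/m}\}.
\]

Since $W^2\preceq W$, we have $\|W-\Pi\|_F^2\le2r-2\langle W,\Pi\rangle=2r\omega$. By the definition of $Q_1$,
\[
\|(I\otimes Q_1^\perp)W\|_F^2\le\langle W,I\otimes Q_1^\perp\rangle\le\langle W,I\otimes P_1^\perp\rangle\le r\omega .
\]
Hence $r\delta_1=\|(I\otimes Q_1^\perp)\Pi\|_F^2\le2r\omega+4r\omega$. The same argument gives $\delta_2\le6\omega$.
\end{proof}

\begin{lemma}\label{descent}
There are $a,c_0\in(0,1)$, depending only on $\kappa$, with the following property. On the events of Lemmas \ref{unif} and \ref{curv}, if $\eps\le c_0$, every candidate with $J(Q)+\zeta^2\le c_0$ satisfies
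\[
\min_SJ(S,Q_2)+\min_VJ(Q_1,V)\le(2-a/2)J(Q)+Ca\zeta^2,
\]
where $S$ and $V$ range over the projections of ranks $r_1$ and $r_2$.
\end{lemma}

\begin{proof}
Let $O_i=P_i^\perp Q_iP_i^\perp$ and $K_i=P_iQ_i^\perp P_i$. Both lie between $0$ and $I$ and have trace $r_i\delta_i$. For $0<a<1$, we move $Q_i$ towards $P_i$ along the path
\[
Q_i(a)=(I-aP_i^\perp)Q_i(I-aP_i^\perp)+(2a-a^2)K_i .
\]
As $P_i$ and $Q_i$ have equal rank, their principal angles split $\mathbb R^{p_i}$ into orthogonal subspaces invariant under both. These are lines or planes on which both have rank one, and a subspace on which both vanish. On each such line or plane, $Q_i(a)$ is positive semidefinite with unit trace; on the remaining subspace it vanishes. Thus $0\preceq Q_i(a)\preceq I$ and $\tr Q_i(a)=r_i$, so $Q_i(a)$ is a convex combination of projections of rank $r_i$.

Write $J=J(Q)$. By bilinearity, the sum of the two minima is at most
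\begin{align*}
J(Q_1(a),Q_2)+J(Q_1,Q_2(a))={}&2J-2a\Upsilon+a^2\{J(O_1,Q_2)+J(Q_1,O_2)\}\\
&+(2a-a^2)\{J(K_1,Q_2)+J(Q_1,K_2)\},
\end{align*}
where $\Upsilon=(mr)^{-1}\sum_j\langle Q_1Y_jQ_2,\,P_1^\perp Y_j+Y_jP_2^\perp\rangle$. Now
\[
P_1^\perp Y_j+Y_jP_2^\perp=Y_j-Z_j+P_1^\perp Y_jP_2^\perp ,
\]
so the Cauchy--Schwarz inequality gives
\[
\Upsilon\ge J-\sqrt J\,\zeta-\sqrt{J\cdot J(O_1,O_2)}\ge J/2-\zeta^2-J(O_1,O_2).
\]
Further, $Q_i\preceq2P_iQ_iP_i+2O_i\preceq2P_i+2O_i$ and $K_i\preceq P_i$. Hence
\[
J(O_1,Q_2)\le2J(O_1,P_2)+2J(O_1,O_2),\qquad J(K_1,Q_2)\le2\zeta^2+2J(K_1,O_2),
\]
and symmetrically for the other two terms. If one of the arguments is $O_1$ or $O_2$, the $Z_j$ drop out, so that $J$ and $J^G$ coincide. Lemma \ref{unif}\textit{(iii)} then gives $J(O_1,P_2)\le C\delta$, and Lemma \ref{unif}\textit{(ii)} bounds $J(O_1,O_2)$ and $J(K_1,O_2)$ by $C\delta(\delta+\eps^2)$. Collecting terms, the sum of the minima is at most
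\[
(2-a)J+Ca\zeta^2+Ca\,\delta(\delta+\eps^2+a),
\]
with $C$ independent of $a$ and $c_0$. By Lemma \ref{curv} and \eqref{tri}, $\delta\le C(J+\zeta^2)\le Cc_0$. For small enough $a$ and $c_0$, the last term is therefore at most $a(J+\zeta^2)/2$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $h=p_1-r_1\ge p_1/2$, and let $P_2$ project onto the first $r_2$ coordinates. Split the first $r_2$ columns of $X_t$ into an upper $r_1\times r_2$ block $U_t$ and a lower $h\times r_2$ block $V_t$. For an $r_1\times h$ matrix $A$, consider
\[
\Delta X_t=-\binom{I_{r_1}}{0}(I_{r_1},-A)\,X_{t-1}P_2+E_t,\qquad X_1=0 .
\]
Thus $U_t$ equals $AV_{t-1}$ plus standard Gaussian noise, and all other entries are independent random walks. Here $P_1=P_A$ is the projection onto the row space of $(I,-A)$.

We check the assumptions for $\|A\|\le1$. With $e_t=\Ve E_t$, the vector $z_t=\Pi x_t$ equals $\Pi e_t$ for $t\ge2$, and $z_1=0$. Also $v_t=\Pi^\perp e_t+\Pi^\perp\Phi z_{t-1}$, for a matrix $\Phi$ with $\|\Phi\|\le\sqrt2$. The sequences $\Pi e_t$ and $\Pi^\perp e_t$ are independent, so the inequalities of Assumption \ref{as2} hold with constant $3$.

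For matrices $A,B$ of norm at most one, the identity $B-A=(I,-A)(P_A-P_B)\binom BI$ gives $\|A-B\|_F\le2\|P_A-P_B\|_F$. Let $\hat A$ minimise $\|P_B-\hat P_1\|_F$ over $\|B\|\le1$. If $\|A\|\le1$, then by \eqref{dd}
\begin{equation}\label{AD}
\|\hat A-A\|_F^2\le16\|\hat P_1-P_A\|_F^2\le32\,r_1\D^2(\hat P).
\end{equation}

Let $\theta=\min\{1,p_1/(r_2T)\}$, and draw the entries of $A$ independently from $N(0,s^2)$, with $s=\theta/(20\sqrt{p_1})$. By \eqref{gn} and Markov's inequality, $\|A\|\le1$ with probability at least $0.9$. Given the data, the rows of $A$ are independent Gaussian vectors with covariance $(s^{-2}I+S)^{-1}$, where $S=\sum_{t<T}V_tV_t'$.

We show that $S$ has many small eigenvalues. Let $k=\lfloor h/(2r_2)\rfloor$. Divide $\{1,\dots,T-1\}$ into at most $k+1$ intervals with at most $\lceil T/(k+1)\rceil$ points each, and let $t^-$ be the first point of the interval containing $t$. Then $t-t^-\le2r_2T/h$. As $V_1=0$, the columns of all the $V_{t^-}$ span a space of dimension at most $kr_2\le h/2$. The compression of $S$ to the orthogonal complement has trace at most $\sum_t\|V_t-V_{t^-}\|_F^2$, whose mean is at most $2r_2^2T^2$. With probability at least $0.9$, this trace is at most $20r_2^2T^2$. By interlacing, $S$ then has at least $h/4$ eigenvalues not exceeding $80r_2^2T^2/h\le s^{-2}$.

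On this event, the posterior variance of $A$ is at least $s^2/2$ in $d\ge r_1p_1/8$ orthogonal eigendirections. There is an absolute $c>0$ such that a $\chi^2_d$ variable exceeds $cd$ with probability at least $0.9$, for all $d\ge1$. A Gaussian measure gives the most mass to a ball of given radius when the ball is centred at the mean. Hence $\|\hat A-A\|_F^2\ge cs^2d/2$ with posterior probability at least $0.9$.

By \eqref{AD}, with probability at least $0.7$ we have both $\|A\|\le1$ and $\D(\hat P)\ge c\theta$. Some fixed $A$ with $\|A\|\le1$ therefore has the required property. Transposition interchanges the indices. The last statement follows from $\tau\le2\max(p_1/r_2,p_2/r_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowdeg}]
\emph{Construction.} Draw $P_1$ and $P_2$ independently and uniformly. For part \textit{(i)}, put
\[
H_i=P_i-\eta_iP_i^\perp,\qquad\eta_i=\frac{r_i}{p_i-r_i}\le\frac14,
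\]
so that $\tr H_i=0$. For part \textit{(ii)}, put $H_i=P_i$. Let $B$ be the $(T-1)\times(T-1)$ matrix with $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere. The eigenvalues of $\Theta=BB'-I$ lie in $[-1,3]$. Given $P_1$ and $P_2$, let the stacked increments have law
\[
N(0,I+\Xi),\qquad\Xi=\Theta\otimes H_2\otimes H_1 .
\]
The matrix $H_2\otimes H_1$ is the identity on the range of $\Pi$. Hence $(\Pi\Delta x_t)$ has covariance $BB'\otimes\Pi$, which is that of $(z_t-z_{t-1})$ for $z_1=0$ and $z_2,z_3,\dots$ i.i.d.\ $N(0,\Pi)$. On the range of $\Pi^\perp$, the eigenvalues of $H_2\otimes H_1$ lie in $[-1/4,1/16]$. The corresponding eigenvalues of $I+\Xi$ lie in $[1/4,5/4]$. Thus Assumptions \ref{as1}--\ref{as2} hold with $\kappa=4$. For $H_i=P_i$ this is the process described in part \textit{(ii)}.

\emph{Hermite expansion.} As $X_1=0$, we may view $f$ as a polynomial of degree at most $D$ in the increments. Let $h_\alpha$ be the Hermite polynomials, orthonormal under $\QQ$. By the Cauchy--Schwarz inequality, it suffices to prove that
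\begin{equation}\label{goal}
\sum_{1\le|\alpha|\le D}(\E_\PP h_\alpha)^2\le100\chi .
\end{equation}
Let $\mu_\alpha(\Xi)$ be the mean of $h_\alpha$ under $N(0,I+\Xi)$. The generating function is $\sum_\alpha\mu_\alpha(\Xi)s^\alpha/\sqrt{\alpha!}=\exp(s'\Xi s/2)$. So $\mu_\alpha$ vanishes for odd $|\alpha|$, and is otherwise homogeneous of degree $|\alpha|/2$. Let tildes denote an independent copy of the projections. For small $t>0$, Parseval's identity for the likelihood ratios of $N(0,I+\sqrt t\,\Xi)$ and $N(0,I+\sqrt t\,\widetilde\Xi)$, and a Gaussian integral, give
\[
\sum_\alpha t^{|\alpha|/2}\mu_\alpha(\Xi)\mu_\alpha(\widetilde\Xi)=\det(I-t\,\Xi\widetilde\Xi)^{-1/2}=\exp\Big(\sum_{k\ge1}\frac{t^k\tr(\Xi\widetilde\Xi)^k}{2k}\Big).
\]
For a permutation $\sigma$ of $d$ objects, with $c(\sigma)$ cycles of lengths $k_1,k_2,\dots$, write $\tr_\sigma A=\prod_l\tr(A^{k_l})$. This is multiplicative over Kronecker products. Extracting the coefficient of $t^d$ by the exponential formula and taking expectations,
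\begin{equation}\label{ad}
a_d:=\sum_{|\alpha|=2d}(\E_\PP h_\alpha)^2=\frac1{d!}\sum_\sigma2^{-c(\sigma)}\tr_\sigma(\Theta^2)\prod_{i=1}^2\E\tr_\sigma(H_i\widetilde H_i).
\end{equation}

\emph{Reduction to a single trace.} We have $\tr_\sigma A=\tr(U_\sigma A^{\otimes d})$, where the orthogonal matrix $U_\sigma$ permutes the tensor factors. The matrix $\bar H_i=\E H_i^{\otimes d}$ is symmetric, so $\bar H_i^2\succeq0$. By independence,
\begin{equation}\label{single}
|\E\tr_\sigma(H_i\widetilde H_i)|=|\tr(U_\sigma\bar H_i^2)|\le\tr(\bar H_i^2)=\E\{\tr(H_i\widetilde H_i)\}^d .
\end{equation}
Realise $\widetilde P_i$ as the projection onto the columns of a $p_i\times r_i$ standard Gaussian matrix $\Gamma$. Rotation invariance gives $\E(\Gamma\Gamma'\mid\widetilde P_i)=p_i\widetilde P_i$. Hence, for fixed $H_i$, Jensen's inequality yields
\[
|\tr(H_i\widetilde P_i)|_d\le p_i^{-1}|\tr(\Gamma'H_i\Gamma)|_d .
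\]
In part \textit{(i)}, $\tr(\Gamma'H_i\Gamma)$ is a centred Gaussian quadratic form with variance $2r_i\|H_i\|_F^2=2r_i^2(1+\eta_i)$. By hypercontractivity, its $L_d$-norm is at most $d$ times its standard deviation. Also $\tr(H_i\widetilde H_i)=(1+\eta_i)\tr(H_i\widetilde P_i)$, because $\tr H_i=0$. Since $(5/4)\sqrt{5/2}<2$,
\[
|\tr(H_i\widetilde H_i)|_d\le2d\,r_i/p_i .
\]
In part \textit{(ii)}, $\tr(\Gamma'P_i\Gamma)$ is chi-squared with $r_i^2$ degrees of freedom. Its $L_d$-norm is at most $r_i^2+2d-2\le2dr_i^2$, so the same bound holds with $r_i^2$ in place of $r_i$.

\emph{Summation.} We have $0\le\tr_\sigma(\Theta^2)\le9^dT^{c(\sigma)}$ and
\[
\frac1{d!}\sum_\sigma(T/2)^{c(\sigma)}=\frac1{d!}\prod_{l=0}^{d-1}\Big(\frac T2+l\Big)\le\Big(\frac{e(T+d)}d\Big)^d .
\]
In part \textit{(i)}, \eqref{ad} and \eqref{single} now give, for $1\le d\le D/2$,
\[
a_d\le\{36e\,d(T+d)\,r/N\}^d\le(49\chi)^d .
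\]
Part \textit{(ii)} is identical, with $r^2$ in place of $r$. As $\chi\le1/100$, summing the geometric series proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ls}]
Take $L\ge L_0$. The events of Lemmas \ref{trans} and \ref{curv} have high probability, by \eqref{sizes}. Since $(P_1,P_2)$ is a candidate, $J(\hat P)\le\zeta^2$, and so $J^G(\hat P)\le4\zeta^2$ by \eqref{tri}. Hence
\[
\D^2(\hat P)\le\delta(\hat P)\le C\zeta^2\le Cm^2/T^2,
\]
which is \textit{(i)}. On the same events, every candidate has $J(Q)\le C\{\D^2(Q)+m^2/T^2\}$. This is below $1/2$ if $\D(Q)\le c$ and $m\le T/L$, for $c$ small and $L$ large. Under $\QQ$, the $Y_j$ have independent standard normal entries, and $\E J(Q)=1$. Lemma \ref{unif}\textit{(i)}, applied to the $Y_j$, gives $J(Q)\ge1-CL^{-1/2}\ge1/2$ for all candidates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
For \textit{(i)}, use the lemmas with bandwidth $M$, noting that $Mr\ge p$ by \eqref{sizes}. Since $\Pi\in\W$, we have $J(\widetilde W)\le\zeta^2+\sqrt{\nu/M}$. By \eqref{tri}, $J^G(\widetilde W)\le4\zeta^2+2\sqrt{\nu/M}$. Lemmas \ref{trans} and \ref{relax} and \eqref{dd} give the result.

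For \textit{(ii)}, work also on the events of Lemmas \ref{trans}, \ref{unif} and \ref{curv} with bandwidth $m$, to which $J$ and $\zeta$ now refer. These bounds are uniform over candidates, so it does not matter that the same data are used in every step. Let $j_k=J(\widetilde P^{(k)})$. By part \textit{(i)}, $\delta(\widetilde P)\le CL^{-1/2}$. Lemma \ref{curv} and \eqref{tri} then give $j_0+\zeta^2\le CL^{-1/2}$. For large $L$, both this quantity and $\eps$ are at most $c_0$.

The sequence $j_k$ is nonincreasing, so Lemma \ref{descent} applies at every iterate. For $k\ge1$, the projection which has just been updated is optimal given the other one. Thus one of the two minima in the lemma equals $j_k$, and the other equals $j_{k+1}$. Consequently
\[
j_{k+1}\le(1-a/2)j_k+Ca\zeta^2,\qquad\text{whence}\qquad j_k\le(1-a/2)^{k-1}+C\zeta^2 .
\]
For $k\ge L\log T$ and $L$ large, the first term is at most $T^{-2}$. Lemma \ref{curv} and \eqref{tri} yield $\D^2(\widetilde P^{(k)})\le C(j_k+\zeta^2)\le Cm^2/T^2$. The final choices of $M$ and $m$ are admissible because $\tau\le\lceil\nu\rceil\le2\nu$.
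\end{proof}

\begin{proof}[Proof of Theorem \ref{fac}]
Let $Y_j^*$ and $J^*$ be computed from $X_t^*$. Then $Y_j^*=Y_j+\sum_k\phi_{jk}\Lambda_k$, where the $m\times q$ matrix $\phi$ contains the sine transforms of the $\Delta f_{k,t}$. Identity \eqref{parts} applies to $b_t$ as well, so the assumption on $b_t$ gives $\E J^*(\Pi)\le Cm^2/T^2$.

Condition on the factors. Choose an $m\times(m-q)$ matrix $O$ with orthonormal columns and $O'\phi=0$, and put
\[
\bar Y_i=\sum_jO_{ji}Y_j^*=\sum_jO_{ji}Y_j,\qquad1\le i\le m-q .
\]
Define $\bar G_i$, $\bar J$ and $\bar J^G$ from these $m-q$ matrices. By independence and orthonormality, the $\bar G_i$ are conditionally centred Gaussian and satisfy \eqref{cov} with $m-q\ge m/2$ in place of $m$. Since $OO'\preceq I$, we have $\bar J(W)\le2J^*(W)$ for all $W\succeq0$. Together with \eqref{tri}, this gives
\[
\bar J^G(W)\le4J^*(W)+4J^*(\Pi)\qquad\text{whenever }0\preceq W\preceq I .
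\]
For \textit{(i)}, $J^*(\hat P)\le J^*(\Pi)$, so Lemma \ref{curv} for the $\bar G_i$ yields $\delta(\hat P)\le CJ^*(\Pi)$ with high probability. For \textit{(ii)}, use bandwidth $M$. Then $J^*(\widetilde W)\le J^*(\Pi)+\sqrt{\nu/M}$, and Lemma \ref{relax} for the $\bar G_i$ yields $\delta(\widetilde P)\le C\{J^*(\Pi)+\sqrt{\nu/M}\}$ with high probability. Both claims follow from Markov's inequality for $J^*(\Pi)$ and \eqref{dd}.
\end{proof}

\end{document}
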